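# Exact Rates for the Diagonal-Secant Update at Minimizers with a One-Dimensional Hessian Null Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Li's diagonal-secant modification of the successive element correction method at an isolated minimizer of an analytic function whose Hessian has a single null direction. We use unit steps and difference increments of the order of the gradient, and we assume that the null vector passes the method's safeguard. For every such minimizer we find an open set of nearby initial data from which the method converges, and we determine the exact rate on that set. Let the function grow like $t^{2m}$ along its valley. If the valley stays within $O(t^m)$ of its tangent, convergence is q-linear, with a factor determined by $m$ and one curvature parameter. The factor is larger than that of the scalar secant method unless this parameter vanishes. If the valley leaves its tangent at order $j<m$, the error is asymptotic to an explicit multiple of $k^{-3/(2(m-j))}$. Neither rate depends on the number $p$ of column groups. On a family of convex band problems with specified starting data, the diagonal update divides the asymptotic number of gradient evaluations by at least $0.69p$.

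**Keywords.** Unconstrained optimization, secant update, sparsity, singular Hessian, rate of convergence.

**AMS subject classification.** 65K10, 65H10.

## 1. Introduction

Consider minimizing $f:R^n\to R$, $n\ge2$, when the Hessian $H(x)$ has a known sparsity pattern and the gradient $g(x)$ is available only as a whole vector. We study iterations

$$x^{k+1}=x^k-(\bar B^k)^{-1}g(x^k), \tag{1.1}$$

in which $\bar B^k$ is symmetric and has that pattern.

Powell and Toint [10] and Coleman and Moré [1] estimate the Hessian from $p$ gradient differences, one for each group in a partition of the columns. Li's successive element correction method (CMEC) [7] takes one of these differences per iteration. His diagonal-secant modification (DSCMEC) [8] then adjusts the diagonal so that the secant equation holds. For a nonsingular band Hessian this raises the guaranteed r-order from the positive root of $t^p-t^{p-1}-1$ to that of $t^{p-1}-t^{p-2}-1$. The proof assumes that a safeguard is eventually never triggered, and for large $p$ the gain is slight.

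We ask what the diagonal update does when the Hessian at the minimizer is singular. At distance $t$ along a null direction, the curvature in that direction is $O(t^2)$. Elements measured at different iterates can disagree by an amount of order $t$, so CMEC can lose this curvature entirely. The diagonal update might restore it.

Earlier results on secant methods do not settle the question. Decker and Kelley [3] proved linear convergence of Broyden's method at a simple singular root, and Mannel [9] enlarged the set of starting points. For a gradient with null vector $v$, their hypothesis is $f'''(x^*)[v,v,v]\ne0$, which no minimizer satisfies. The scalar secant factor at a multiple root is known [4]. Jin, Ren, Ho and Mokhtari [6] obtain it for BFGS on powers of $\|Ax-b\|$, where the iterates stay on a line.

A typical singular minimizer, however, lies in a curved valley. Griewank and Osborne [5] analyze Newton's method at such irregular singularities. Davis, Drusvyatskiy and Jiang [2] use the valley to obtain a nearly linear gradient method under fourth-order growth. We take the valley coordinates from [2], and the comparison with a limiting scalar recurrence follows the approach of [3, 5]. We know of no earlier convergence rate for a secant method in a curved singular valley.

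We show that, near the valley, symmetry and the secant equation reduce DSCMEC to a perturbed scalar recurrence that does not involve the partition. Under Assumption A below, and on an open set of initial data, this gives an exact linear or sublinear rate. At a quartic minimizer, for example, the q-factor is $1/r$, where $r>1$ solves

$$\gamma\,(r-1)(r^2-1)(r^3-1)=1+r-r^3 \tag{1.2}$$

and $\gamma\ge0$ measures the bending of the valley. We also prove that the safeguard is never triggered on these runs.

Section 2 describes the methods, and Section 3 derives the recurrence. Sections 4 and 5 treat the linear and sublinear cases. Section 6 compares the two methods on band problems.

Throughout, $\|\cdot\|$ is the $l_2$ norm, $g^k=g(x^k)$, $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$. We write $\psi[a,b]$ and $\psi[a,b,c]$ for divided differences. The pattern $M$ is a symmetric set of index pairs containing the diagonal.

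## 2. The CMEC method and the DSCMEC method

Let $\mathcal C_1,\dots,\mathcal C_p$ partition the columns, with subscripts read modulo $p$. A group *determines* $(i,l)\in M$ if $l$ is its only member whose column has a structural nonzero in row $i$. We assume symmetric consistency: for every $(i,l)\in M$, some group determines $(i,l)$ or $(l,i)$.

**Algorithm 2.1 (DSCMEC [8]).** *Given $\theta>0$, $x^0$, and a symmetric $B^0$ with pattern $M$, compute $x^1$ from (1.1) with $\bar B^0=B^0$. For $k\ge1$:*

1. *Choose $h^k\neq0$. For each $(i,l)$ determined by $\mathcal C_k$, replace elements $(i,l)$ and $(l,i)$ of $B^{k-1}$ by the $i$-th component of $(g(x^k+h^k\mathbf 1_{\mathcal C_k})-g^k)/h^k$. Call the result $B^k$.*
2. *For each $i$ with $|s_i^{k-1}|\ge\theta\|s^{k-1}\|_\infty$, add $(y^{k-1}-B^ks^{k-1})_i/s_i^{k-1}$ to the $i$-th diagonal element of $B^k$. Skip the other indices. Call the result $\bar B^k$.*
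3. *Compute $x^{k+1}$ from (1.1).*

Here $\mathbf 1_{\mathcal C}$ is the indicator vector of $\mathcal C$. The CMEC method omits step 2 and takes $\bar B^k=B^k$. Both methods use two gradients per iteration. If no index is skipped, then $\bar B^ks^{k-1}=y^{k-1}$.

The next estimate is essentially Lemma 3.1 of [8].

**Lemma 2.1.** *Suppose that the points used through iteration $k\ge1$ lie in a ball on which $H$ is Lipschitz. Then*

$$\|\bar B^k-H(x^k)\|=O\Big(\sum_{i=\max(1,k-p+1)}^k(\|s^{i-1}\|+|h^i|)\Big)+O(\|B^0-H(x^0)\|),$$

*and the last term is absent for $k\ge p$.*

*Proof.* Each element of $B^k$ is a difference quotient from the last $p$ iterations or, if $k<p$, an element of $B^0$. This gives the bound for $B^k$. Let $\bar H$ be the mean of $H$ on $[x^{k-1},x^k]$. Since $y^{k-1}=\bar Hs^{k-1}$, each diagonal correction is at most $\theta^{-1}\|\bar H-B^k\|_\infty$. Finally, $\bar H-H(x^k)=O(\|s^{k-1}\|)$. ∎

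## 3. Reduction to a scalar recurrence

**Assumption A.**

1. *The function $f$ is real analytic near an isolated local minimizer $x^*$, and the null space of $H^*=H(x^*)$ is spanned by a unit vector $v$.*
2. *$|v_i|>\theta\|v\|_\infty$ for every $i$.*
3. *$0<|h^k|\le C_h\|g^k\|$ for a fixed constant $C_h$.*

If a singular $H^*$ is tridiagonal with nonzero subdiagonal elements, the conditions on $v$ hold automatically for small $\theta$. This follows from the Perron–Frobenius theorem after changing the signs of some variables.

Take $x^*=0$. Write $x=tv+z$ and $g=g_tv+g_z$, with $z,g_z\in v^\perp$. By the implicit function theorem, $g_z=0$ defines an analytic curve $z=\zeta(t)=O(t^2)$, the *valley*. Let $\phi(t)$ be the value of $f$ on it, and let $A(t)$ be the compression of the Hessian there to $v^\perp$. The matrix $A(0)$ is positive definite, and

$$\phi'(t)=\mu t^{2m-1}(1+O(t)),\qquad \mu>0,\quad m\ge2.$$

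Let $j$ be the smaller of $m$ and the order of vanishing of $\zeta$. Define $q,\gamma,\nu,L$ by

$$\zeta(t)=qt^j+O(t^{j+1}),\qquad \gamma=\frac{q^TA(0)q}{\mu},\qquad \nu=\frac{2(m-j)}3,\qquad L=2m-1.$$

Thus $2\le j\le m$, and $\gamma>0$ if $j<m$.

Put $w=z-\zeta(t)$. In the variables $(t,w)$, the function $f-\phi$ and its $t$-derivatives are $O(\|w\|^2)$. Hence

$$g_z=A(t)w+O(\|w\|^2),\qquad g_t=\phi'(t)-\zeta'(t)^Tg_z+O(\|w\|^2). \tag{3.1}$$

Let $(t_k,w_k)$ be the coordinates of $x^k$, and let $d_k=t_k-t_{k+1}$. The numbers $t_k$ with $k<0$ are auxiliary and will be chosen later.

Roughly speaking, a secant step follows a chord of the valley. It therefore misses the valley by the error of linear extrapolation,

$$U_k=\zeta[t_k,t_{k-1},t_{k-2}]\,d_{k-1}(d_{k-1}+d_{k-2}).$$

This miss then affects the next two steps. To make this precise, let $C_k$ be the compression of $\bar B^k$ to $v^\perp$, and set

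$$\delta_k=\frac{\|w_k+U_k\|}{t_k^{\,j+2\nu}},\qquad \varepsilon_k=\|C_k-A(t_k)\|+d_{k-1},\qquad \rho_k=\varepsilon_k+\delta_k+\delta_{k-1}.$$

Fix $\Lambda>1$. We call $k$ *regular* if $t_k>0$ and

$$\Lambda^{-1}\le d_i/t_k^{1+\nu}\le\Lambda,\qquad i=k-1,\,k-2,\,k-3.$$

The constants in $O(\cdot)$ may depend on $\Lambda$, but never on $k$.

Suppose that $k$ is regular, $t_k$ is small and $\delta_k,\delta_{k-1}\le1$. Then $w_k,w_{k-1}=O(t_k^{j+2\nu})=O(t_kd_{k-1})$, so

$$s^{k-1}=-d_{k-1}(v+O(t_k)),\qquad \|g^k\|+\|w_k\|=O(d_{k-1}). \tag{3.2}$$

**Lemma 3.1.** *Let $k$ be regular, let $\delta_k,\delta_{k-1}\le1$, and let $t_k$ and $\varepsilon_k$ be sufficiently small. Let $\bar B^k$ be any symmetric matrix with $\bar B^ks^{k-1}=y^{k-1}$. Put*

$$P_k=\zeta[t_k,t_k,t_{k-1}]^TA(t_k)U_k,\qquad Q_k=\zeta[t_k,t_{k-1},t_{k-1}]^TA(t_k)U_{k-1}.$$

*There are numbers*

$$\begin{aligned}\sigma_k&=\phi'[t_k,t_{k-1}]+P_k+Q_k+O(\rho_kt_k^{L-1-\nu}),\\ R_k&=\phi'(t_k)-d_{k-1}P_k+O(\rho_kt_k^{L})\end{aligned} \tag{3.3}$$

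*with the following properties. If $\sigma_k>0$, then $\bar B^k$ is positive definite and $\sigma_kd_k=R_k$. If $k+1$ is also regular, then $\delta_{k+1}=O(\varepsilon_k)$.*

*Proof.* Abbreviate $a=t_k$, $b=t_{k-1}$, $d=d_{k-1}$, $C=C_k$ and $\bar w=t_k^{j+2\nu}$. Put $\omega=(w_{k-1}-w_k)/d$ and

$$\hat s=-s^{k-1}/d=v+\zeta[a,b]+\omega,\qquad \hat y=-y^{k-1}/d=\bar B^k\hat s.$$

Write $s^k=-d_k\hat s+\eta$ with $\eta\in v^\perp$. Project the equation $\bar B^ks^k=-g^k$ on $v^\perp$, and also multiply it by $\hat s^T$. By symmetry it is equivalent to

$$C\eta=d_k\hat y_z-g_z^k,\qquad \sigma_kd_k=R_k,$$

where

$$\sigma_k=\hat s^T\hat y-\hat y_z^TC^{-1}\hat y_z,\qquad R_k=\hat s^Tg^k-\hat y_z^TC^{-1}g_z^k.$$

The matrix $C$ is positive definite and $\sigma_k$ is its Schur complement. Hence $\sigma_k>0$ makes $\bar B^k$ positive definite.

For $i=k-1,k$, (3.1) gives $g^i_z=Cw_i+O(\varepsilon_k\bar w)$. Therefore $C^{-1}\hat y_z=\omega+O(\varepsilon_k\bar w/d)$. It also gives

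$$\hat s^Tg^i=\phi'(t_i)+(\zeta[a,b]-\zeta'(t_i)+\omega)^Tg_z^i+O(\bar w^2).$$

On substitution the terms containing $\omega$ cancel. Since $d\le\varepsilon_k$, we obtain

$$\begin{aligned}\sigma_k&=\phi'[a,b]-\zeta[a,a,b]^Tg_z^k-\zeta[a,b,b]^Tg_z^{k-1}+O(\varepsilon_k\bar w^2/d^2),\\ R_k&=\phi'(a)+d\,\zeta[a,a,b]^Tg_z^k+O(\varepsilon_k\bar w^2/d).\end{aligned}$$

Now $g_z^i=-A(t_k)U_i+O(\rho_k\bar w)$, the second divided differences are $O(t_k^{j-2})$, and $2j+3\nu=2m$. This proves (3.3).

Finally, if $k+1$ is regular, then $\eta=d_k\omega-w_k+O(\varepsilon_k\bar w)$. Consequently

$$w_{k+1}=\zeta(a)-d_k\zeta[a,b]-\zeta(t_{k+1})+O(\varepsilon_k\bar w)=-U_{k+1}+O(\varepsilon_k\bar w).\qquad∎$$

**Lemma 3.2.** *Let Assumption A hold, and let*

$$E=t_0+\|B^0-H(x^0)\|+\delta_0+\delta_1$$

*be sufficiently small. Suppose that the indices $1,\dots,k_1$ of Algorithm 2.1 are regular. Then at each of these iterations nothing is skipped and Lemma 3.1 applies. Moreover, $\sum_{k=1}^{k_1}\rho_k=O(E)$, uniformly in $k_1$.*

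*Proof.* Suppose that $k\le k_1$ and $\delta_0,\dots,\delta_k\le1$. By (3.2) and Assumption A(2), nothing is skipped at iteration $k$. Lemma 2.1, (3.2) and Assumption A(3) give

$$\varepsilon_k=O(t_{\max(0,k-p)}-t_k),$$

with an additional term $O(E)$ if $k<p$. In particular $\varepsilon_k=O(E)$, so Lemma 3.1 applies. The terms $P_k,Q_k$ are nonnegative up to $O(t_k^{L-\nu})$, and (3.3) shows that $\sigma_k>0$. If $k<k_1$, it follows that $\delta_{k+1}=O(\varepsilon_k)\le1$, which closes the induction. The bounds on $\varepsilon_k$ telescope to $O(E)$. ∎

**Initial data.** Take numbers $t_{-3}>t_{-2}>t_{-1}>t_0>0$ for which the index $0$ is regular. Set

$$x^i=t_iv+\zeta(t_i)-U_i\quad(i=-1,0),\qquad B^0=\int_0^1H(x^{-1}+\tau(x^0-x^{-1}))\,d\tau. \tag{3.4}$$

Then $(x^0,B^0)=(x^*,H^*)+O(t_0)$, and Lemma 3.1 applies at $k=0$ with $\rho_0=O(t_0)$. If $\sigma_0>0$ and the index $1$ is regular, then $E=O(t_0)$. With the auxiliary numbers held fixed, $x^1$ and $E$ depend continuously on $(x^0,B^0)$ near these data.

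## 4. Linear convergence

In this section $j=m$, so $\nu=0$. Let $\pi(a,b,c)$ be the sum of all monomials of degree $m-2$; it is the second divided difference of $t^m$. Put

$$W(a,b,c)=\pi(a,b,c)(b-a)(c-a),\qquad \Phi(b)=1+b+\dots+b^{L-1}.$$

Write $(t_{k+1},t_{k-1},t_{k-2},t_{k-3})=t_k(a,b,c,e)$, and divide $\sigma_kd_k=R_k$ by $\mu t_k^L$. Up to an error $O(\rho_k+t_k)$, the result is

$$N=\gamma(G_1+G_2), \tag{4.1}$$

where

$$\begin{aligned}N&=1-(1-a)\Phi(b),\\ G_1&=(b-a)\,\pi(1,1,b)\,W(1,b,c),\\ G_2&=(1-a)\,\pi(1,b,b)\,W(b,c,e).\end{aligned}$$

The equation is linear in $a$, with a coefficient at least $1$ in absolute value.

Let $r_k=t_{k-1}/t_k$ and $X_k=(r_k,r_{k-1},r_{k-2})$. Equation (4.1) defines a rational map $T$. Under the hypotheses of Lemma 3.1, on compact sets where its solution $a$ is positive,

$$X_{k+1}=T(X_k)+O(\rho_k+t_k). \tag{4.2}$$

Fixed points correspond to $(a,b,c,e)=(1/r,r,r^2,r^3)$. As $r$ increases from $1$, the quantity $N=(1+r-r^L)/r$ decreases strictly from $1$ to $-\infty$, while $G_1+G_2$ increases strictly from $0$. There is therefore exactly one fixed point $X^*=(r,r,r)$ with $r>1$, and $r$ decreases strictly to $1$ as $\gamma\to\infty$. With $S=1+r+\dots+r^{m-1}$, its equation is

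$$\gamma\,(r^m-1)(r^{m-1}-1)\big[(r+1)(S-m)+r^m(mr^{m-1}-S)\big]=1+r-r^{2m-1}. \tag{4.3}$$

For $m=2$ this is (1.2).

**Lemma 4.1.** *For every $m\ge2$ and $\gamma\ge0$, the spectral radius of $T'(X^*)$ is less than one.*

*Proof.* We use the variables $\log r_i$ and write $\Phi=\Phi(r)$. From $(r-1)\Phi'=Lr^{L-1}-\Phi$ and $\Phi>L$ we get

$$\Phi-r(r-1)\Phi'=(1+r)\Phi-Lr^L>L(1+r-r^L)\ge0. \tag{4.4}$$

If $\gamma=0$, the only nonzero eigenvalue is $-r(r-1)\Phi'/\Phi$, and (4.4) proves the claim.

Let $\gamma>0$, so that $N>0$. At the fixed point put

$$\omega_i=\frac{G_i}{G_1+G_2},\qquad Y=\frac1{r^2-1},\qquad Z=\frac{\Phi}{rN},\qquad Z'=\frac{(r-1)\Phi'}N.$$

By (4.4), $Z\ge Z-Z'>L$. Since $1\le\pi(1,r,r)/\pi(1,1,r)\le r^{m-2}$,

$$\frac12\le\frac{r^m}{r+1}\le\frac{\omega_2}{\omega_1}\le\frac{r^L}{r+1}<1. \tag{4.5}$$

Let $\kappa_1,\kappa_2,\kappa_3$ be the derivatives of $\log\pi(1,1,b)$, $\log\pi(1,b,b)$ and $\log\pi(1,b,c)$ with respect to $\log b$. Let $\kappa_4$ be the derivative of the last of these with respect to $\log c$. All four lie in $[0,m-2]$, and

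$$\kappa_3+\kappa_4\le m-2\le\kappa_1+\kappa_2. \tag{4.6}$$

The first inequality follows from Euler's identity. The second is an equality at $b=1$, by symmetry. It persists for $b>1$ because the logarithm of a polynomial with nonnegative coefficients is convex in $\log b$.

Put

$$\alpha_2=1+Y+\kappa_4,\qquad \alpha_1=\alpha_2+1+(r+1)Y+\kappa_3.$$

Then $\alpha_1$ and $\alpha_2$ are the derivatives of $\log W(1,b,c)$ with respect to $\log r_k$ and $\log r_{k-1}$, respectively. Differentiating $\log(G_1+G_2)-\log N$ gives the characteristic polynomial $c_3\lambda^3+c_2\lambda^2+c_1\lambda+c_0$, where

$$\begin{aligned}c_3&=\omega_1Y+\omega_2(r+1)Y+Z,\\ c_2&=\omega_1(1+Y+\kappa_1+\alpha_1)+\omega_2(m+\kappa_2)+Z',\\ c_1&=\omega_1\alpha_2+\omega_2\alpha_1,\qquad c_0=\omega_2\alpha_2.\end{aligned}$$

These coefficients are positive. Also $c_0<c_3$ because $Z>L$, and $c_0<c_2$ by (4.5). By the Schur–Cohn criterion, it suffices to prove

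$$c_3+c_1>c_2+c_0,\qquad |c_1c_3-c_0c_2|<c_3^2-c_0^2.$$

The first inequality follows from

$$\begin{aligned}c_3-c_2+c_1-c_0={}&(2\omega_2-\omega_1)(r+1)Y+Z-Z'\\&-\omega_1(2+\kappa_1+\kappa_3)-\omega_2(m-1+\kappa_2-\kappa_3)\\ >{}&L-(2m-2)>0.\end{aligned}$$

Together with $c_0<c_3$, it gives $c_0c_2-c_1c_3<c_3^2-c_0^2$. It remains to show that

$$c_3(c_1-c_3)<c_0(c_2-c_0). \tag{4.7}$$

This is clear if $c_1\le c_3$, so assume $c_1>c_3$. We have

$$c_1-c_3=c_0+1+\omega_1\kappa_4+\omega_2\kappa_3-Z.$$

The right side is less than $c_0$. By (4.5) and (4.6) it is also at most $(Y+L)/2-Z$, which forces $Z<Y$. Since

$$\frac ZY=\frac{(r+1)(r^L-1)}{1+r-r^L},$$

we obtain $r^L/(r+1)<2/(r+2)<2/3$. Thus $\omega_1>\frac32\omega_2$, and

$$\begin{aligned}c_2-c_1-c_0\ge{}&\omega_1[2+(r+2)Y+\kappa_1+\kappa_3]\\&+\omega_2[m+\kappa_2-3-(r+3)Y-\kappa_3-2\kappa_4]\\ \ge{}&\omega_2(m+\kappa_1+\kappa_2-2\kappa_4)>0.\end{aligned}$$

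Therefore $c_3(c_1-c_3)<c_1c_0<c_0(c_2-c_0)$, which is (4.7). ∎

**Theorem 4.2.** *Let Assumption A hold with $j=m$. Every neighborhood of $(x^*,H^*)$ contains a nonempty open set of data $(x^0,B^0)$ for which Algorithm 2.1 is well defined, skips no update, generates positive definite matrices $\bar B^k$, and satisfies*

$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=\frac1r.$$

*Here $r$ is the unique root of (4.3) greater than one.*

*Proof.* By Lemma 4.1, there are a norm and a ball $\mathcal N$ about $X^*$ on which $T$ contracts by a factor $\vartheta<1$. Shrink $\mathcal N$ and choose $\Lambda$ so that $X_k\in\mathcal N$ makes $k$ regular.

Suppose that $E$ is small and $X_1,\dots,X_k\in\mathcal N$. Lemmas 3.1 and 3.2 show that nothing is skipped, that $\bar B^k$ is positive definite, and that

$$\|X_{k+1}-X^*\|\le\vartheta\|X_k-X^*\|+O(\rho_k+t_k).$$

The last term is $O(E)$, so $X_{k+1}\in\mathcal N$. By induction all indices are regular. Hence $t_k\to0$, $\rho_k\to0$ and $X_k\to X^*$. Since $\|x^k\|/t_k\to1$, the limit follows.

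The data (3.4) with $t_{-i}=r^it_0$ give $X_1=X^*+O(t_0)$ and $E=O(t_0)$. For small $t_0$, they and all sufficiently close data meet the requirements above. ∎

For $\gamma=0$, the factor $1/r$ is that of the scalar secant method at a root of multiplicity $2m-1$. For $\gamma>0$ it is strictly larger. Convex problems belong to the first case, and for them the exact Hessian is a suitable starting matrix.

**Corollary 4.3.** *Let Assumption A hold, and let $f$ be convex near $x^*$. Then $j=m$ and $\gamma=0$. The conclusions of Theorem 4.2 hold on a neighborhood of $(x^0,H(x^0))$ for every $x^0\ne x^*$ on the valley that is sufficiently close to $x^*$.*

*Proof.* At the point $(t,w)$, the second derivative of $f$ in the direction $v+\zeta'(t)$ is

$$\phi''(t)-\zeta''(t)^TA(t)w+O(\|w\|^2).$$

Take $w$ to be a small fixed positive multiple of $\zeta''(t)$. Convexity gives $\|\zeta''\|^2=O(\phi'')$. Hence $\zeta=O(t^{m+1})$, so $j=m$ and $\gamma=0$.

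Replacing $v$ by $-v$ if necessary, let $t_0>0$, and put $t_{-i}=r^it_0$. The first step is $-(\phi'(t_0)/\phi''(t_0))(v+\zeta'(t_0))$. Thus $1/r_1=(L-1)/L+O(t_0)$ and $E=O(t_0)$.

For $\gamma=0$, the map $T$ acts on $\lambda=1/r_k$ by $\lambda\mapsto(1-\lambda^{L-1})/(1-\lambda^L)$. The orbit of $(L-1)/L$ under this map lies in $(0,1)$ and converges to $1/r$ [6, Theorem 2]. Choose $\Lambda$ large enough to cover this orbit with a margin. By Lemma 3.2 and (4.2), the iteration follows the orbit to within $O(t_0)$ for any fixed number of steps. It therefore enters the interior of $\mathcal N$, as it does for all nearby data. The preceding proof now applies. ∎

## 5. Sublinear convergence

In this section $j<m$. Put

$$K(t)=\tfrac14\zeta''(t)^TA(t)\zeta''(t),\qquad \Delta(t)=\Big(\frac{\phi'(t)}{6K(t)}\Big)^{1/3},\qquad c_*=\Big[6\gamma\binom j2^2\Big]^{-1/3}.$$

For $t>0$, $\Delta(t)$ is $c_*t^{1+\nu}$ times an analytic function equal to $1$ at $0$. We now use the variables

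$$D_k=d_k/\Delta(t_k),\qquad e_k=\Delta(t_k)/t_k,\qquad X_k=(D_{k-1},D_{k-2},D_{k-3}),$$

and set $X^*=(1,1,1)$.

For $0\le s_1,s_2,s_3\le s\le t$, Taylor's theorem gives

$$\begin{aligned}\Delta(t+s)/\Delta(t)&=1+(1+\nu)s/t+O(s+s^2/t^2),\\ \phi'[t,t+s]/\phi'(t)&=(L/t)(1+O(t+s/t)),\\ \zeta[t+s_1,t+s_2,t+s_3]&=\tfrac12\zeta''(t)\Big(1+(j-2)\frac{s_1+s_2+s_3}{3t}\Big)+O\big(t^{j-2}(s+s^2/t^2)\big).\end{aligned}$$

Assume the hypotheses of Lemma 3.1, with $X_k$ near $X^*$ and $\rho_k$ small. At $t=t_k$, both $\sigma_k/(K\Delta^2)$ and $R_k/(K\Delta^3)$ are near $4$. So $\sigma_k>0$ and $D_k$ is near $1$. Write $a_i=D_{k-i}$ and divide $\sigma_kd_k=R_k$ by $K\Delta^3$. The expansions give

$$F+e_kG=6+O(\rho_k+e_k^2), \tag{5.1}$$

where $F=F_1+F_2$ and

$$F_1=a_1(a_0+a_1)(a_1+a_2),\qquad F_2=a_0a_2(a_2+a_3),$$

$$\begin{aligned}G={}&6La_0+(1+\nu)\sum_{i=1}^3(a_1+\dots+a_i)\,a_i\frac{\partial F}{\partial a_i}\\&+\frac{j-2}3\big[(3a_1+a_2)F_1+(5a_1+2a_2+a_3)F_2\big].\end{aligned}$$

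Let $T_e(a_1,a_2,a_3)=(a_0,a_1,a_2)$, where $a_0$ is the solution near $1$ of $F+eG=6$. Then (5.1) becomes

$$X_{k+1}=T_{e_k}(X_k)+O(\rho_k+e_k^2). \tag{5.2}$$

The limiting map $T_0$ has a curve of two-cycles, so the contraction argument no longer applies. The next lemma shows that the term $eG$ damps these oscillations.

**Lemma 5.1.** *There are analytic coordinates $(I,J)\in R\times R^2$ centered at $X^*$, a norm on $R^2$, and a constant $\kappa>0$ such that, for small $I$, $J$ and $e\ge0$, the point $(I',J')=T_e^2(I,J)$ satisfies*

$$|I'|\le(1-\kappa e)|I|+O(e\|J\|+e^2),\qquad \|J'\|\le\tfrac12\|J\|+O(e).$$

*Proof.* The characteristic equation of $T_0'(X^*)$ is

$$4\lambda^3+8\lambda^2+5\lambda+1=(\lambda+1)(2\lambda+1)^2=0.$$

The expression $F(a,b,a,b)=(a+b)(a^2+ab+b^2)$ is symmetric in $a$ and $b$. Hence $T_0^2$ fixes every point of the analytic curve $\{(b,a,b):F(a,b,a,b)=6\}$.

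Choose coordinates $(I_0,J)$ in which this curve is $J=0$. The transverse eigenvalues of $T_0^2$ at $X^*$ equal $1/4$. On a small complex neighborhood, $T_0^2$ therefore reduces a suitable norm of $J$ by at least one half, and it changes $I_0$ by $O(\|J\|)$. So $I_0\circ T_0^{2i}$ converges uniformly near $X^*$ as $i\to\infty$. Its limit $I$ is analytic, is invariant under $T_0^2$, and equals $I_0$ on the curve. In the coordinates $(I,J)$ we have the stated bound on $J'$, and

$$I'=I+eV(I,J)+O(e^2)$$

with $V$ analytic.

Next we differentiate $G$ along the line $a_0=a_2=1+\xi$, $a_1=a_3=1-\xi$, at $\xi=0$. On this line the sum in $G$ equals

$$a_1^2(4+4a_1)+2a_0(4+a_0^2)+(2+a_1)a_1a_0^2,$$

which has derivative $-20+14+2=-4$. The bracket in $G$ equals $4a_1(4-2\xi)+2a_0^2(8-4\xi)$, which has derivative $0$. Thus the derivative of $G$ is

$$\kappa=6L-4(1+\nu)>0.$$

The map $T_e$ has a fixed point $(s,s,s)$ with $s=1+O(e)$, so $V(0,0)=0$. Since $F$ is homogeneous, the characteristic equation at that point is

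$$s^2(\lambda+1)(2\lambda+1)^2+e\sum_{i=0}^3\frac{\partial G}{\partial a_i}\lambda^{3-i}=0.$$

It has a root $-1+\kappa e+O(e^2)$. On the other hand, in the coordinates $(I,J)$ the off-diagonal blocks of the Jacobian of $T_e^2$ at the fixed point are $O(e)$. Its eigenvalue near $1$ is therefore $1+e\,\partial_IV(0,0)+O(e^2)$. Comparing the two expressions gives $V=-2\kappa I+O(I^2+\|J\|)$, and the bound on $I'$ follows. ∎

**Theorem 5.2.** *Let Assumption A hold with $j<m$. Every neighborhood of $(x^*,H^*)$ contains a nonempty open set of data $(x^0,B^0)$ for which Algorithm 2.1 is well defined, skips no update, generates positive definite matrices $\bar B^k$, and satisfies*

$$\|x^k-x^*\|\sim(\nu c_*k)^{-1/\nu},\qquad \frac1\nu=\frac3{2(m-j)}.$$

*Proof.* Fix a small neighborhood $\mathcal N$ of $X^*$, and choose $\Lambda$ so that $X_k\in\mathcal N$ makes $k$ regular when $t_0$ is small. As long as the states remain in $\mathcal N$, the numbers $e_k$ decrease and $e_{k+1}=e_k+O(e_k^2)$. Moreover,

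$$\sum e_k^2=O\Big(\sum t_k^{\nu-1}d_k\Big)=O(t_0^\nu).$$

Put $\chi_k=\rho_k+\rho_{k+1}+e_k^2$. Lemma 3.2 gives $\sum\chi_k=O(E+t_0^\nu)$. By (5.2) and Lemma 5.1,

$$\begin{aligned}|I_{k+2}|&\le(1-\kappa e_k)|I_k|+O(e_k\|J_k\|+\chi_k),\\ \|J_{k+2}\|&\le\tfrac12\|J_k\|+O(e_k+\chi_k).\end{aligned} \tag{5.3}$$

Multiply the second inequality by $e_k\ge e_{k+2}$ and sum over odd $k$. This gives $\sum_{k\text{ odd}}e_k\|J_k\|=O(E+t_0^\nu)$. Hence, for odd $k$,

$$|I_k|+\|J_k\|\le|I_1|+\|J_1\|+O(E+t_0^\nu).$$

By (5.2), the even states obey the same bound up to a constant factor. If $E$ and $\|X_1-X^*\|$ are small enough, induction shows that the states never leave $\mathcal N$. Lemmas 3.1 and 3.2 then apply at every iteration.

Since $d_k$ is comparable to $\Delta(t_k)$, we have $t_k\to0$. Since $e_k$ is comparable to $\log(t_k/t_{k+1})$, the sum of the $e_k$ diverges, also over odd $k$. Thus (5.3) gives $I_k,J_k\to0$ along odd $k$, and so $D_k\to1$. It follows that $t_{k+1}^{-\nu}-t_k^{-\nu}\to\nu c_*$. Together with $\|x^k\|/t_k\to1$, this proves the rate.

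For the initial data, use (3.4) with $t_{-3}$ small and $t_{i+1}=t_i-\Delta(t_i)$ for $i=-3,-2,-1$. Then $X_1=X^*+O(t_0+t_0^\nu)$ and $E=O(t_0)$. These data, and all sufficiently close data, meet the requirements. ∎

As an illustration, let $t,z$ be orthonormal coordinates in the plane, with $v=(1,1)/\sqrt2$ and $\theta<1$. For $f=t^4+10(z-t^2)^2$ we have $\gamma=5$, and (1.2) gives the factor $0.822$ to three digits, against the scalar secant factor $0.755$. For $f=t^6+10(z-t^2)^2$, Theorem 5.2 gives an error of order $k^{-3/2}$.

## 6. A comparison on band problems

Let $\beta\ge1$, $p=2\beta+1$ and $n\ge p$. Take the band pattern of half bandwidth $\beta$, and group the columns by their residues modulo $p$. Consider

$$f(x)=\sum_{0<l-i\le\beta}\frac{(x_i-x_l)^2}{2(1-x_i-x_l)}+\frac14\sum_{i=1}^nx_i^4. \tag{6.1}$$

This function is analytic and convex where all $x_i<1/2$, and its minimizer is $0$. With $\mathbf 1$ the vector of ones,

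$$g(\tau\mathbf 1)=\tau^3\mathbf 1,\qquad H(\tau\mathbf 1)=\frac{H^*}{1-2\tau}+3\tau^2I,$$

where $H^*$ is the Laplacian of the band graph. The valley is the line spanned by $\mathbf 1$, and $m=2$.

**Theorem 6.1.** *For (6.1), let $0<\theta<1$, $0<|h^k|\le C_h\|g^k\|$, $x^0=\tau_0\mathbf 1$ and $B^0=H(x^0)$, with $\tau_0>0$ sufficiently small. Both methods converge to $0$, and*

$$\text{DSCMEC: }\ \lim_{k\to\infty}\frac{\|x^{k+1}\|}{\|x^k\|}=0.7548\ldots,\qquad \text{CMEC: }\ \liminf_{k\to\infty}\frac{\|x^{k+p}\|}{\|x^k\|}\ge\frac23.$$

*Proof.* The first statement is Corollary 4.3, with $r^3=r+1$.

For CMEC, write $x^k=\tau_k\mathbf 1+z^k$ with $z^k\perp\mathbf 1$. We prove by induction that

$$\|z^k\|\le\tau_k^{5/2},\qquad \tau_k/2\le\tau_{k+1}<\tau_k.$$

Suppose that the iterates through $x^k$ satisfy these bounds. Write $\tau=\tau_k$ and

$$\Omega_k=\tau_{\max(0,k-p+1)}-\tau_k=O(\tau).$$

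Then $g^k=\tau^3\mathbf 1+H^*z^k+O(\tau^{7/2})$, and the last $p$ difference increments are $O(\tau^{5/2})$.

Let $\tau^{(i)}$ be the value of $\tau$ when column $i$ was last corrected, or $\tau_0$ if it has not been corrected. Put $\lambda_i=1/(1-2\tau^{(i)})$. Up to errors $O(\tau^{5/2})$,

$$B^k_{ii}=\lambda_iH^*_{ii}+3(\tau^{(i)})^2,\qquad B^k_{il}=-\min(\lambda_i,\lambda_l)\quad(0<|i-l|\le\beta).$$

A path in the band graph joins an oldest column to a newest one. Hence

$$\mathbf 1^TB^k\mathbf 1\ge\sum_{0<l-i\le\beta}|\lambda_i-\lambda_l|+3n\tau^2-O(\tau^{5/2})\ge2\Omega_k+3n\tau^2-O(\tau^{5/2}).$$

Let $C$ be the compression of $B^k$ to $\mathbf 1^\perp$, and let $b$ be the projection of $B^k\mathbf 1$ on that space. Then $C=A(0)+O(\tau)$ and $b=O(\Omega_k+\tau^{5/2})$. With $u_k=\tau_k-\tau_{k+1}$, block elimination gives

$$u_k\,(\mathbf 1^TB^k\mathbf 1-b^TC^{-1}b)=\mathbf 1^Tg^k-b^TC^{-1}g^k_z=n\tau^3+O(\tau^{7/2}).$$

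The coefficient of $u_k$ is $O(\tau)$, and it is at least $\Omega_k+3n\tau^2-O(\tau^{5/2})$. So the step is defined and, for some fixed $c>0$,

$$c\tau^2\le u_k\le\tau/3+O(\tau^{3/2}),\qquad u_k\Omega_k=O(\tau^3). \tag{6.2}$$

Moreover,

$$z^{k+1}=z^k-C^{-1}g_z^k+u_kC^{-1}b=O(\tau^3).$$

This closes the induction. The lower bound in (6.2) gives $\tau_k\to0$.

If $i<k<i+p$, then $u_i\le\Omega_k$, so $u_iu_k=O(\tau_k^3)$. Among any $p$ consecutive decrements, all but the largest are therefore $O(\tau^{3/2})$. By (6.2), $\tau_{k+p}/\tau_k\ge2/3-O(\tau_k^{1/2})$. ∎

As the required error tends to zero, CMEC thus needs asymptotically at least

$$p\,\frac{\log 1.3247\ldots}{\log1.5}>0.69\,p$$

times as many gradients as DSCMEC on these problems. By contrast, the ratio of the logarithms of the two r-orders guaranteed in [8] tends to one as $p$ grows.

## 7. Concluding remarks

Under Assumption A, DSCMEC has an open set of convergent runs whose exact rate depends only on $m$, $j$ and $\gamma$. The finite differences supply the curvature across the valley, and the secant equation and symmetry determine the rest of the step.

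Theorems 4.2 and 5.2 also hold, without Assumption A(2), for the SCMEC method of [7, 8]. That method replaces step 2 by the sparse symmetric least-change update [11]. The update is an orthogonal projection on an affine set that contains the mean Hessian, so it satisfies both Lemma 2.1 and the secant equation.

The open sets we construct are not full neighborhoods of $(x^*,H^*)$. In particular, Theorem 5.2 does not exclude faster convergence from other data. We have not treated line searches, rounding errors, or null spaces of higher dimension.
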